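# Superlinear convergence of Broyden's method at simple kinks of B-differentiable equations

Claude

*Autonomous unpublished manuscript*

We consider Broyden's method, applied directly to a Lipschitz continuous system of $n$ equations, near a solution where the system is B-differentiable but need not be differentiable. Suppose that $n-1$ of the equations are smooth with independent gradients, and that the last one changes sign, with nonzero one-sided slopes, along their common tangent line. We prove local r-superlinear convergence, however large the kink, if the smooth rows of the initial matrix are accurate and the steps are limited to a large multiple of the residual. This covers all strongly regular solutions of smooth complementarity problems with one degenerate index. With two degenerate indices, convergence can be merely linear on an open set of problems and initial data. At a kink without a sign change we prove r-superlinear convergence of all q-linearly convergent Broyden sequences. We also give an example of such a kink for which the matrices are unbounded and the error is $((8+o(1))/\log k)^{k/2}$.

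*Key words:* Broyden's method, B-differentiable functions, superlinear convergence, nonlinear complementarity problems, degenerate solutions.

## 1. Introduction

This paper concerns the convergence of Broyden's method [2] to solutions at which the equation function has no Jacobian. Ip and Kyparisis [10] carried the local theory of Broyden, Dennis and Moré [3] over to B-differentiable functions, and proposed applying the method directly to nonsmooth formulations of complementarity problems. Their hypotheses, however, force strong Fréchet differentiability at the solution. This excludes all but exceptional degenerate solutions, including the one found in several of their own experiments.

Qi [17] showed that strong differentiability can be weakened, while Adly and Ngai [1] gave a nonsmooth example in which the classical update loses even linear convergence. Superlinear convergence at general kinks has been obtained for other methods. These keep one matrix for each smooth piece [11], update only the smooth ingredient of a composite function [20], or combine smoothing with Newton steps [4]. For the direct application of Broyden's update, the closest result we know is that of Potra, Qi and Sun [16]. They proved multistep superlinear convergence for semismooth equations when $n=1$, that is, for the secant method.

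We have two aims: (i) to prove superlinear convergence at nondifferentiable solutions in any dimension, and (ii) to find how much degeneracy the method tolerates. For the first, we consider *simple kinks*, where $n-1$ combinations of the equations are smooth in the sense of [10] and the remaining one has nonzero one-sided slopes along their tangent line. If the slopes have the same sign, the method with a step bound is locally r-superlinearly convergent (Theorem 3.1). The update is unchanged, one function value is used per iteration, and the method is not told which equation is nonsmooth. Without a step bound, and for slopes of either sign, every sequence that converges q-linearly to a simple kink converges r-superlinearly (Theorem 3.2). For the second aim, we show that the local result covers every strongly regular solution with one degenerate index (Theorem 4.1), and that it fails for two (Theorem 5.2).

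The usual proofs keep the matrices near a fixed matrix by bounded deterioration. At a simple kink their norms can tend to infinity like $\sqrt{k/\log k}$ (Theorem 5.1). We show instead that they grow at most like $\sqrt k$, while the errors of the smooth rows along the steps are square summable. The product of these two quantities tends to zero in the mean, and this is enough.

Section 2 introduces simple kinks and Section 3 contains the convergence analysis. Section 4 treats complementarity problems. Section 5 gives three examples which mark the limits of the results.

## 2. Simple kinks of B-differentiable functions

We write $\|\cdot\|$ for the $l_2$ vector and matrix norms and $\|\cdot\|_F$ for the Frobenius norm. We put $z^+=\max(z,0)$ and $z^-=\min(z,0)$, componentwise. In Sections 2 and 3, $F:D\to\mathbb R^n$ is Lipschitz continuous on an open set $D\subset\mathbb R^n$, and $x^*\in D$ is a zero of $F$.

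**Definition 2.1** [19]. $F$ is *B-differentiable* at $x^*$ if $F(x^*+v)=F(x^*)+BF(x^*)v+o(\|v\|)$ for some positively homogeneous function $BF(x^*)$.

The function $BF(x^*)$ inherits the Lipschitz continuity of $F$.

**Definition 2.2.** Let $F$ be B-differentiable at $x^*$. We call $x^*$ a *simple kink* if there are matrices $P,A\in\mathbb R^{(n-1)\times n}$ of rank $n-1$ and constants $L>0$, $p\in(0,1]$ with the following properties.

(1) For all $x,y$ near $x^*$,
$$\|PF(x)-PF(y)-A(x-y)\|\le L\max\{\|x-x^*\|,\|y-x^*\|\}^p\,\|x-y\|. \tag{2.1}$$

(2) If $v$ spans $\ker A$, then $BF(x^*)v$ and $BF(x^*)(-v)$ are nonzero.

By (2.1), the two vectors in (2) lie on the line $\ker P$. We call $x^*$ a *crossing* if they point in opposite directions, and a *fold* otherwise.

The hypotheses of [10, Theorem 4.1] give the estimate (2.1) for all $n$ components, with a nonsingular Jacobian, and so describe a particular crossing. In Definition 2.2 the remaining component need not even be semismooth. For an explicit rate we shall sometimes also assume
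$$F(x^*+tv)=BF(x^*)(tv)+O(|t|^{1+p})\qquad(t\to0). \tag{2.2}$$

The following test applies when the B-derivative has two linear pieces.

**Proposition 2.1.** *Suppose that $BF(x^*)d=A_-d+b(c^Td)^+$ for all $d$, where $A_-$ and $A_+=A_-+bc^T$ are nonsingular. Suppose also that (2.1) holds with $A=PA_-$ for some $P$ of rank $n-1$ with $Pb=0$. Then $x^*$ is a crossing if $\det A_+/\det A_->0$, and a fold otherwise.*

**Proof.** The case $b=0$ is clear. Otherwise $v=A_-^{-1}b$ spans $\ker A$. The vectors $BF(x^*)v$ and $-BF(x^*)(-v)$ are $b$ and $(1+c^Tv)b$ in some order, and $1+c^Tv=\det A_+/\det A_-$. □

## 3. Local convergence of Broyden's method

Broyden's method with step lengths is
$$B_ks_k=-\lambda_kF(x_k),\qquad 0\le\lambda_k\le1,\qquad x_{k+1}=x_k+s_k, \tag{3.1}$$
$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)s_k^T}{s_k^Ts_k},\qquad y_k=F(x_{k+1})-F(x_k). \tag{3.2}$$
It stops if $F(x_k)=0$. A step is *full* if $\lambda_k=1$ and *damped* otherwise. The *classical method* takes only full steps. Given $0<K\le K'$, the *step bound* is the requirement
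$$\|s_k\|\le K'\|F(x_k)\|\ \text{ for all steps},\qquad \|s_k\|\ge K\|F(x_k)\|\ \text{ for damped steps}. \tag{3.3}$$
It can always be met. If $B_k$ is nonsingular, take $-B_k^{-1}F(x_k)$ and shorten it to length $K\|F(x_k)\|$ when it is longer. If $B_k$ is singular, take a null vector of that length and $\lambda_k=0$.

Our main result removes differentiability at the solution from [10, Theorem 4.1]. The price is the step bound, and r-superlinear instead of q-superlinear convergence.

**Theorem 3.1.** *Let $x^*$ be a crossing. There is $K_0$ such that, for any $K'\ge K\ge K_0$ and $\Lambda>0$, there are $\varepsilon,\delta>0$ with the following property. If*
$$\|x_0-x^*\|\le\varepsilon,\qquad \|PB_0-A\|\le\delta,\qquad \|B_0\|_F\le\Lambda,$$
*then every sequence generated by (3.1)–(3.3) remains in $D$, and either stops at $x^*$ or satisfies*
$$\lim_{k\to\infty}\|x_k-x^*\|^{1/k}=0. \tag{3.4}$$
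*If (2.2) holds, then also, for some $q>0$,*
$$\sum_{k\ge1}\frac1k\,\|x_k-x^*\|^{q/k}<\infty. \tag{3.5}$$

No accuracy is required of the nonsmooth row of $B_0$. By Kronecker's lemma, (3.5) gives $\|x_k-x^*\|\le(\log k)^{-k/q}$ for all $k$ outside a set of logarithmic density zero.

The second theorem concerns the classical method. It allows folds and arbitrary initial data.

**Theorem 3.2.** *Let $x^*$ be a simple kink, and let the classical method generate an infinite sequence with $\sum_k\|x_k-x^*\|^{2p}<\infty$. Suppose that either*

(a) *$x^*$ is a crossing and $\sup_k\|x_{k+1}-x^*\|/\|x_k-x^*\|<\infty$, or*

(b) *$x^*$ is a fold and $\sup_{j\ge k}\|x_j-x^*\|/\|x_k-x^*\|<\infty$.*

*Then (3.4) holds, and so does (3.5) under (2.2). In particular, q-linear convergence to a simple kink implies r-superlinear convergence.*

Mannel [13] showed that affine equations whose rows in $B_0$ are exact can be eliminated from Broyden's method. If there are $n-1$ of them, what remains is the secant method studied in [16]. In our setting there is no invariant line, and deviations from the tangent line are multiplied by matrix entries that may be unbounded. Four lemmas deal with this difficulty.

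We first normalize the problem. The iteration is invariant under translations and orthogonal changes of $x$. It is also invariant under multiplication of $F$ and $B_0$ on the left by a nonsingular matrix, which changes $K,K',\Lambda,\delta$ only by fixed factors. We may therefore assume that
$$x^*=0,\qquad x=(u,t)\in\mathbb R^{n-1}\times\mathbb R,\qquad F=(g,f),\qquad PF=g,\qquad Ax=u.$$
The last component of $BF(0)(0,t)$ is a function $h(t)$, equal to $a_+t$ for $t\ge0$ and to $a_-t$ for $t\le0$. After scaling $f$ we have $a_+\ge1$, with $a_-\ge1$ at a crossing and $a_-\le-1$ at a fold.

The function $BF(0)$ is continuous and vanishes only at $0$. Hence there are $L\ge1$ and a ball $\Omega\subset D$ about $0$ on which (2.1) holds and
$$\|F(x)-F(y)\|\le L\|x-y\|,\qquad \|x\|\le L\|F(x)\|,\qquad |f(x)-h(t)|\le L\|u\|+\nu(\|x\|)\|x\|. \tag{3.6}$$
Here $\nu(r)=\sup_{0<|t|\le r}|f(0,t)-h(t)|/|t|$, which tends to $\nu(0)=0$ with $r$. Under (2.2), $\nu(r)=O(r^p)$. Note that $|a_\pm|\le L$. Put
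$$c=\frac1{24L^2},\qquad K_0=\frac1c,$$
and shrink $\Omega$ so that $\nu(\|x\|)\le c$ on $\Omega$.

In the lemmas, $x_0,\dots,x_N\in\Omega$ are generated by (3.1)–(3.3) with $K\ge K_0$, and $\Lambda\ge\max\{L,\|B_0\|_F\}$. We write $F_k=(g_k,f_k)=F(x_k)$, $h_k=h(t_k)$ and $\tau_k=t_{k+1}-t_k$. Let $C_k$ consist of the first $n-1$ rows of $B_k$, and define
$$\sigma_k=\max\{\|x_k\|,\|x_{k+1}\|\},\qquad e_k=\frac{\|(C_k-A)s_k\|}{\|s_k\|}+L\sigma_k^p,\qquad \theta_k=\sqrt{k+1}\,e_k+\nu(\sigma_k).$$
By (3.3) and (3.6),
$$\|F_{k+1}\|\le\Gamma_1\|F_k\|,\qquad \Gamma_1=1+LK'. \tag{3.7}$$

The first lemma rests on the classical Frobenius norm argument for Broyden's update (see [3, 14]).

**Lemma 3.1.** *We have*
$$\|B_k\|_F^2+\sum_{i<k}\frac{\|B_is_i\|^2}{\|s_i\|^2}\le\Lambda^2(k+1)\qquad(k\le N), \tag{3.8}$$
$$\sum_{k<N}e_k^2\le2\|C_0-A\|_F^2+4L^2\sum_{k<N}\sigma_k^{2p}, \tag{3.9}$$
$$\|g_{k+1}-(1-\lambda_k)g_k\|\le e_k\|s_k\|\qquad(k<N). \tag{3.10}$$

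**Proof.** The matrix $B_{k+1}$ maps $s_k$ to $y_k$ and agrees with $B_k$ on $s_k^\perp$. Therefore
$$\|B_{k+1}\|_F^2-\|B_k\|_F^2=\frac{\|y_k\|^2-\|B_ks_k\|^2}{\|s_k\|^2},$$
$$\|C_{k+1}-A\|_F^2-\|C_k-A\|_F^2=\frac{\|g_{k+1}-g_k-As_k\|^2-\|(C_k-A)s_k\|^2}{\|s_k\|^2}.$$
Summing, and using (3.6) and (2.1), gives (3.8) and (3.9). The vector in (3.10) equals $g_{k+1}-g_k-C_ks_k$, so (2.1) gives (3.10). □

By (3.10), a full step nearly solves the smooth equations. We show next that a fixed fraction of the steps are full.

**Lemma 3.2.** *Let $x^*$ be a crossing, and suppose that $e_k\le c$ at every damped step. Put $\alpha=1/(144\Lambda^2)$. If $N\ge1/\alpha$, then at least $\alpha N$ of the steps $s_0,\dots,s_{N-1}$ are full.*

**Proof.** Let $\beta_k$ be the $(n,n)$ entry of $B_k$. Then
$$\beta_{k+1}-\beta_k=(f_{k+1}-f_k+\lambda_kf_k)\,\tau_k/\|s_k\|^2.$$
Consider a damped step. We have $\|F_k\|\le c\|s_k\|$, and hence $\|x_k\|\le Lc\|s_k\|$. Since $C_ks_k=-\lambda_kg_k$, we also have $\|u_{k+1}-u_k\|=\|As_k\|\le2c\|s_k\|$. Thus $\|u_{k+1}\|\le3Lc\|s_k\|$ and $\|x_{k+1}\|\le2L\|s_k\|$, and (3.6) yields
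$$|f_k-h_k|+|f_{k+1}-h_{k+1}|+|\lambda_kf_k|\le8L^2c\,\|s_k\|.$$
Both slopes of $h$ are at least $1$, so $(h_{k+1}-h_k)\tau_k\ge\tau_k^2\ge(1-4c^2)\|s_k\|^2$. Consequently
$$\beta_{k+1}-\beta_k\ge1-4c^2-8L^2c\ge\tfrac12 .$$

At a full step, $\beta_{k+1}-\beta_k\ge-L-\|B_ks_k\|/\|s_k\|$. Let $N_1$ be the number of full steps. Summing, and using (3.8) and the Cauchy–Schwarz inequality, we obtain
$$\tfrac12(N-N_1)-LN_1-\Lambda\sqrt{2N_1N}\le\beta_N-\beta_0\le3\Lambda\sqrt N.$$
Since $N_1\le\sqrt{N_1N}$, it follows that $N/2\le3\Lambda\sqrt N+3\Lambda\sqrt{N_1N}$. Hence $\sqrt{N_1}\ge\sqrt N/(6\Lambda)-1\ge\sqrt N/(12\Lambda)$. □

The remaining two lemmas cover both of the following cases.

- **Case C:** $x^*$ is a crossing, and $e_k\le c$ at every damped step. We put $m=5$.
- **Case F:** $x^*$ is a fold, all steps are full, and $\|F_j\|\le\Gamma\|F_i\|$ whenever $i\le j\le N$, where $\Gamma\ge1$. We fix $m$ with $(1+1/(4\Gamma))^{m-3}>4\Gamma$.

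The next lemma says that a full step is followed by a large decrease, provided that the $\theta_i$ are small and no step is very short. It is a perturbed version of the sign analysis of the scalar secant method (compare [16]).

**Lemma 3.3.** *Assume Case C or F, and let $M\ge1$. There is a constant $C$, depending only on $L,K',\Lambda,M,m$ and (in Case F) on $\Gamma$, with the following property. Suppose that $k+m\le N$, that $s_k$ is full, and that*
$$\|F_i\|\le M\|s_i\|,\qquad \theta_i\le\theta\qquad(k\le i<k+m).$$
*Then $\|F_{k+m}\|\le C\sqrt\theta\,\|F_k\|$.*

**Proof.** By (3.7) we may assume $\theta\le1$. Put $\rho=\|F_k\|$. All implied constants below depend only on the quantities listed in the statement. The points, steps and function values from $x_k$ to $x_{k+m}$ are $O(\rho)$.

Since $\lambda_k=1$, (3.10) gives $g_i=O(\theta\rho/\sqrt{k+1})$ for $k<i\le k+m$. By (2.1), $\|u_i-g_i\|\le e_{i-1}\|x_i\|$. Together with (3.6), this shows that
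$$\|g_i\|+\|u_i\|=O\big(\theta\rho/\sqrt{k+1}\big),\qquad f_i=h_i+O(\theta\rho)\qquad(k<i\le k+m). \tag{3.11}$$
Let $k+2\le i<k+m$. By (3.8), $\|B_i\|=O(\sqrt{k+1})$. The last rows of $B_is_{i-1}=y_{i-1}$ and $B_is_i=-\lambda_iF_i$ therefore read
$$\beta_i\tau_{i-1}=h_i-h_{i-1}+O(\theta\rho),\qquad \beta_i\tau_i=-\lambda_ih_i+O(\theta\rho).$$
Eliminating $\beta_i$ gives
$$\tau_i(h_i-h_{i-1})+\lambda_ih_i\tau_{i-1}=O(\theta\rho^2). \tag{3.12}$$

Let $\eta=\min_{k<i\le k+m}\|F_i\|$. In view of (3.7), it suffices to show that $\eta\ge R\sqrt\theta\,\rho$ is impossible for a sufficiently large constant $R$. Suppose that it holds. Then $\theta\rho\le\eta/R$ and $\theta\rho^2\le\eta^2/R^2$. For large $R$, (3.11) implies
$$\tfrac12\|F_i\|\le|h_i|\le2\|F_i\|,\qquad |t_i|\ge\frac\eta{2L}\qquad(k<i\le k+m),$$
$$|\tau_i|\ge\tfrac12\|s_i\|\ge\frac\eta{2M}\qquad(k<i<k+m).$$

We claim that $\lambda_i=1$ in (3.12). Only Case C needs proof. There $|h_i-h_{i-1}|\ge|\tau_{i-1}|$, so (3.12) gives $|\tau_i|\le|h_i|+O(\eta/R^2)\le3\|F_i\|$. Hence $\|s_i\|\le6\|F_i\|<K\|F_i\|$, and the step is full by (3.3).

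We can now rewrite (3.12) as
$$t_{i+1}(h_i-h_{i-1})=t_{i-1}h_i-t_ih_{i-1}+O(\eta^2/R^2)\qquad(k+2\le i<k+m). \tag{3.13}$$
If $t_{i-1}$ and $t_i$ had the same sign, then $t_{i-1}h_i-t_ih_{i-1}$ would vanish, while the left side would have modulus at least $\eta^2/(4LM)$. This is impossible for large $R$. Thus $t_{k+1},\dots,t_{k+m-1}$ alternate in sign. From now on let $k+2\le i\le k+m-2$.

In Case C the left side of (3.13) equals $-|t_{i+1}|(|h_i|+|h_{i-1}|)\le-\eta^2/(2L)$. Put $a_i=h_i/t_i$. For large $R$ we obtain $t_{i-1}t_i(a_i-a_{i-1})<0$, that is, $a_i>a_{i-1}$. Hence $a_{k+3}>a_{k+2}>a_{k+1}$. This is a contradiction, because $t_{k+1}$ and $t_{k+3}$ have the same sign.

In Case F the $h_i$ are positive. Multiplying (3.13) by the sign of $t_{i-1}$ gives, for large $R$,
$$|t_{i+1}|(h_i-h_{i-1})=|t_{i-1}|h_i+|t_i|h_{i-1}+O(\eta^2/R^2)\ge|t_{i-1}|h_i.$$
Also $|t_{i+1}|/|t_{i-1}|=h_{i+1}/h_{i-1}\le4\Gamma$. Therefore $h_i\ge(1+1/(4\Gamma))h_{i-1}$. By the choice of $m$, we get $h_{k+m-2}>4\Gamma h_{k+1}$. This contradicts $\|F_{k+m-2}\|\le\Gamma\|F_{k+1}\|$. □

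**Lemma 3.4.** *Assume Case C or F. There are positive constants $C_1,q,N_0$, depending only on $L,K',\Lambda$ and (in Case F) on $\Gamma$, such that for $N\ge N_0$,*
$$\|F_N\|\le\big(C_1\Theta_N^{1/q}\big)^N\|F_0\|,\qquad \Theta_N=\frac1N\sum_{k<N}\theta_k^2. \tag{3.14}$$

**Proof.** Call an index $i<N$ *bad* if $\|F_i\|>M\|s_i\|$ or $\theta_i^2>M\Theta_N$, where $M\ge1$. The first inequality can hold only at a full step, where $\|F_i\|=\|B_is_i\|$. By (3.8), there are at most $(2\Lambda^2/M^2+1/M)N$ bad indices. Fix $M$ so that this number is at most $\alpha N/(4m)$, and put $N_0=4m/\alpha$.

At least $\alpha N$ steps $s_k$ are full, by Lemma 3.2 or by assumption. Discard those for which $k+m>N$ or one of $k,\dots,k+m-1$ is bad. At least $\alpha N/2$ remain. Among them we can select at least $\alpha N/(2m)$ whose indices differ by at least $m$.

By Lemma 3.3, each selected block of $m$ steps multiplies $\|F\|$ by at most $\vartheta=C(M\Theta_N)^{1/4}$. Applying (3.7) to the other steps, we get
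$$\|F_N\|\le\Gamma_1^N\,\vartheta^{\alpha N/(2m)}\|F_0\|$$
if $\vartheta\le1$. If $\vartheta>1$, the same bound follows from (3.7) alone. This proves (3.14) with $q=8m/\alpha$. □

**Proof of Theorems 3.1 and 3.2.** First consider an infinite sequence in $\Omega$ that satisfies Case C or F and has $\sum\sigma_k^{2p}<\infty$. Then $\sum e_k^2<\infty$ by (3.9), and
$$\Theta_N\le\frac2N\sum_{k<N}(k+1)e_k^2+\frac2N\sum_{k<N}\nu(\sigma_k)^2. \tag{3.15}$$
The first term tends to zero by Kronecker's lemma, and the second because $\sigma_k\to0$. Thus (3.14) and (3.6) give (3.4). Under (2.2) we have moreover
$$\sum_{N\ge1}\frac{\Theta_N}N=\sum_k\theta_k^2\sum_{N>k}\frac1{N^2}\le2\sum_k\frac{\theta_k^2}{k+1}\le4\sum_k\big(e_k^2+\nu(\sigma_k)^2\big)<\infty,$$
which gives (3.5).

In Theorem 3.2, a tail of the sequence lies in $\Omega$. By (3.6), this tail satisfies (3.3) with $K=K_0$ and some $K'$. It falls under Case C if (a) holds and under Case F if (b) holds. Restoring the omitted terms preserves (3.4), and preserves (3.5) with $2q$ in place of $q$. This proves Theorem 3.2.

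For Theorem 3.1 we may assume $\Lambda\ge L$. We show by induction that, for small $\varepsilon$ and $\delta$, the iterates lie in $\Omega$ and satisfy
$$\|F_k\|\le(2\Gamma_1)^{N_0}2^{-k}\|F_0\|. \tag{3.16}$$
This is clear for $k=0$. Suppose that it holds for $k<N$ and that the method has not stopped. Then
$$\sigma_k\le(L+K')\|F_k\|\le C_22^{-k}\varepsilon\qquad(k<N),$$
with $C_2$ independent of $N,\varepsilon,\delta$. In particular, $x_N\in\Omega$ if $\varepsilon$ is small. By (3.9) and (3.15), both $\sum_{k<N}e_k^2$ and $\Theta_N$ are bounded by quantities that do not depend on $N$ and tend to zero with $\varepsilon$ and $\delta$. We may therefore fix $\varepsilon$ and $\delta$ so that $e_k\le c$ for $k<N$ and $C_1\Theta_N^{1/q}\le1/2$. Then (3.16) holds for $k=N$, by (3.7) if $N<N_0$ and by (3.14) otherwise.

If the method stops, it stops at $x^*$, by (3.6). Otherwise Case C holds and $\sum\sigma_k^{2p}<\infty$, so the first paragraph applies. □

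## 4. Application to nonlinear complementarity problems

In this section $F:\mathbb R^n\to\mathbb R^n$ defines the problem
$$\text{NCP:}\qquad x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0.$$
We consider the equivalent systems of equations given by
$$H(x)=\min(x,F(x)),\qquad \Phi_i(x)=x_i+F_i(x)-\sqrt{x_i^2+F_i(x)^2},\qquad G(z)=F(z^+)+z^-.$$
The minimum map $H$ [15] and the Minty map $G$ [9] are the two formulations used in [10], and $\Phi$ is the Fischer–Burmeister function [6]. A solution $x^*$ is a zero of $H$ and $\Phi$, and $z^*=x^*-F(x^*)$ is a zero of $G$.

Put $M=\nabla F(x^*)$ and $J=\{i\mid x_i^*>0\}$, and let $Z=\{i\mid x_i^*=F_i(x^*)=0\}$ be the set of *degenerate indices*. The solution is *strongly regular* in the sense of Robinson [18] if and only if $M_{JJ}$ is nonsingular and the Schur complement
$$S=M_{ZZ}-M_{ZJ}M_{JJ}^{-1}M_{JZ}$$
has positive principal minors. Theorems 5.2 and 5.4 of [10] require each degenerate row, respectively column, of $M$ to be that of the identity matrix. The next theorem has no such requirement.

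**Theorem 4.1.** *Let $F$ be differentiable near a solution $x^*$ of NCP, with $\nabla F$ Lipschitz continuous at $x^*$. Suppose that there is exactly one degenerate index and that $M_{JJ}$ is nonsingular. Then the corresponding zero of each of $H$, $\Phi$ and $G$ is a crossing if $S>0$ and a fold if $S<0$. In both cases (2.1) and (2.2) hold with $p=1$.*

*In particular, if $x^*$ is strongly regular, then Broyden's method with the step bound, applied to any of the three systems, is locally r-superlinearly convergent in the sense of Theorem 3.1, with the rate (3.5).*

**Proof.** Let $Z=\{l\}$, and let $\mathbf e_i$ denote the unit vectors. By the mean value inequality, $R(x)=F(x)-F(x^*)-M(x-x^*)$ has Lipschitz constant $O(r)$ on the ball of radius $r$ about $x^*$.

The components of $H$ and $\Phi$ have the form $\psi(x_i,F_i(x))$. Here $\psi$ is Lipschitz continuous and positively homogeneous, and $\psi(a,b)$ has the sign of $\min(a,b)$. For $i\ne l$, $\psi$ is smooth near $(x_i^*,F_i(x^*))$. These $n-1$ components therefore satisfy (2.1), where $A$ has the rows $\mathbf e_i^TM$ for $i\in J$ and $\mathbf e_i^T$ for $i\notin J\cup Z$. This matrix has rank $n-1$. Its kernel is spanned by a vector $v$ with $v_l=1$ and $(Mv)_l=S$. At $x^*+tv$ the equation function equals $\psi(t,St)\mathbf e_l+O(t^2)$. Since $\psi(-1,-S)<0$ and $\psi(1,S)$ has the sign of $S$, the assertions for $H$ and $\Phi$ follow.

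Near $z^*$ we have
$$G(z)=A_-(z-z^*)+b\,z_l^++R(z^+),\qquad b=(M-I)\mathbf e_l,$$
where $A_-$ has the columns $M\mathbf e_j$ for $j\in J$ and $\mathbf e_j$ otherwise. This gives (2.1) and (2.2) whenever $Pb=0$. Finally, $\det A_-=\det M_{JJ}$ and $\det(A_-+b\mathbf e_l^T)=S\det M_{JJ}$, so Proposition 2.1 applies. □

Consider, for instance, the degenerate solution $(\sqrt6/2,0,0,1/2)$ of the Kojima–Shindo problem [11], which is Problem 2 of [10]. There $J=\{1,4\}$, $Z=\{3\}$ and
$$S=2-\begin{pmatrix}3\sqrt6&9\end{pmatrix}\begin{pmatrix}3\sqrt6&3\\ \sqrt6&3\end{pmatrix}^{-1}\begin{pmatrix}1\\2\end{pmatrix}=-4.$$
This solution is thus a fold. It is covered by Theorem 3.2(b), though not by Theorem 3.1.

## 5. Examples

All steps in this section are full, so that $B_{k+1}=B_k+F(x_{k+1})s_k^T/\|s_k\|^2$ for an equation function $F$. Vectors written as pairs are columns, and $Q=\operatorname{diag}(1,-1)$.

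**Example 1** (The step bound cannot be omitted from Theorem 3.1). The NCP with $F(x)=(x_1+2x_2-1,\,x_2)$ has the strongly regular solution $(1,0)$, with one degenerate index. For $z=(1+u,t)$ the Minty map is $(u+2t^+,\,t)$. Take $B_0=I$, which is the exact Jacobian for $t<0$, and start from $(u,t)=\varepsilon(-3,1)$ with any $\varepsilon>0$. The next iterate and its residual both equal $\varepsilon(-2,0)$, and
$$B_1=\begin{pmatrix}0&1\\0&1\end{pmatrix}.$$
No full step exists.

**Example 2** (Unbounded matrices and a logarithmic rate). For the NCP with the function $(x_1-1,\,-x_2)$, both $H$ and $G$ are given by $(x_1-1,\,-|x_2|)$. After a translation and a change of sign, this is the fold in the next theorem.

**Theorem 5.1.** *Let $F(u,t)=(u,|t|)$. For every $\delta>0$ there is a nonempty open set of pairs $(x_0,B_0)$, with $\|x_0\|<\delta$ and $\|B_0-\nabla F(x_0)\|<\delta$, from which the classical method is well defined and satisfies*
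$$\|x_k\|^{1/k}\sim\sqrt{8/\log k},\qquad \|B_k\|\sim\sqrt{8k/\log k}.$$

**Proof.** Since $F(Qx)=F(x)$, the iteration commutes with the reflection $(x,B)\mapsto(Qx,BQ)$. Consider pairs of the form
$$x=t\,(y,1),\qquad B=I+v\ell^T,\qquad v=(a,b),\qquad \ell=(1,-w),$$
and put
$$\omega=bw,\qquad d=\det B=1+a-\omega,\qquad \chi=b(w-y)/d.$$
Fix $b_0>0$. Call the pair *admissible* if
$$t>0,\qquad b>b_0,\qquad 0<a<a_0,\qquad |\omega-a|<a^{3/2},\qquad |\chi-a|<a^{3/2}.$$
Here $a_0$ is small, and it and all implied constants depend only on $b_0$. For an admissible pair, $by=\omega-\chi d=O(a^{3/2})$. We show that two steps followed by the reflection lead to another admissible pair.

The first step gives
$$\bar x=x-B^{-1}x=-\chi t\,(a/b,1),\qquad s=\bar x-x=-t\,(y+\chi a/b,\,1+\chi).$$
Thus $F(\bar x)=\chi t\,(-a/b,1)$ and $\bar B=B+F(\bar x)s^T/\|s\|^2$. Using $B^{-1}=I-v\ell^T/d$, we find
$$B^{-1}F(\bar x)=\frac{\chi t(1+2a)}d\,(-w',1),\qquad w'=\frac{a(1-2\omega)}{b(1+2a)}.$$
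By the Sherman–Morrison formula, $\bar B$ is nonsingular, and the second step is $-B^{-1}F(\bar x)$ divided by $1+s^TB^{-1}F(\bar x)/\|s\|^2=1+O(a)$. This step is orthogonal to $\bar\ell=(1,w')$. It leads to a point $\hat x$ with second coordinate $-t'$, where
$$t'=2\chi t\,(1+O(a)). \tag{5.1}$$

Both $\bar x$ and $\hat x$ lie in the lower half-plane, where $F$ is the linear map $Q$. The next matrix therefore satisfies $\hat B-Q=(\bar B-Q)\bar\ell\bar\ell^T/\|\bar\ell\|^2$. Hence $\hat BQ=I+v'\ell'^T$, where $\ell'=(1,-w')$ and $v'=(a',b')$ is given by
$$(1+w'^2)\,v'=(\bar B-Q)\bar\ell=(0,2w')+(1-ww')\,v+\chi\zeta\,(a/b,-1),$$
$$\zeta=\frac{y+\chi a/b+(1+\chi)w'}{(y+\chi a/b)^2+(1+\chi)^2}=\frac ab\big(1+O(\sqrt a)\big).$$
Since $ww'-\chi\zeta/b=O(a^{5/2}/b^2)$, this yields
$$a'=a-\frac{a^3}{b^2}\big(1+O(\sqrt a)\big),\qquad b'=b+\frac{2a}b\big(1+O(a)\big). \tag{5.2}$$
In particular, $\omega'=b'w'=a+O(a^2)$. Write $Q\hat x=t'(y',1)$. Then
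$$t'(w'-y')=-\bar\ell^T\hat x=-\bar\ell^T\bar x=\chi t\,(a/b+w'),$$
so (5.1) gives $\chi'=a+O(a^2)$. The pair $(Q\hat x,\hat BQ)$ is therefore admissible if $a_0$ is small.

Index the successive admissible pairs by $j\ge1$. By (5.2), the increments of $1/a_j$, $\log b_j^2$ and $b_j^2$ are, respectively,
$$a_j/b_j^2,\qquad 4a_j/b_j^2,\qquad 4a_j,$$
each up to a factor $1+O(\sqrt{a_j})$. If $b_j$ were bounded, then $\sum a_j$ would be finite and $1/a_j$ would be bounded, which is absurd. So $b_j\to\infty$, whence $\sum a_j/b_j^2=\infty$ and $a_j\to0$.

Comparing the first two increments gives $a_j\log b_j^2\to4$. The increments of $b_j^2\log b_j^2$ then tend to $16$. Consequently
$$b_j^2\sim\frac{16j}{\log j},\qquad a_j\sim\frac4{\log j},\qquad \frac{t_{j+1}}{t_j}\sim\frac8{\log j}.$$
Since $\sum_{2\le i\le j}\log\log i=j\log\log j+o(j)$, we obtain $t_j^{1/j}\sim8/\log j$. Each $j$ accounts for two steps. The intermediate iterate has norm asymptotic to $a_jt_j$, and $\bar B-B=O(a_j)$. This proves both asymptotic formulas for any sequence that reaches an admissible pair.

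It remains to find the open set. Choose $b_0$ and $t$ small, $b=2b_0$, and then $a=\omega=\chi$ much smaller than $b$. This gives an admissible pair $(x,B)$ close to $(0,I)$. For $s=-\sqrt t\,(w,1)$, put
$$x_0=x-s,\qquad B_0=B-xs^T/\|s\|^2.$$
This pair is also close to $(0,I)$, and $\nabla F(x_0)=I$. Since $Bs=s$, we have $B_0s=-F(x_0)$, so one step leads to $(x,B)$. For all nearby initial data, $x_0$ and $x_1$ lie in the upper half-plane, so that $(B_1-I)s_0=0$. Then $(x_1,B_1)$ has the required form, with parameters depending continuously on the data, and is admissible. □

For smooth nonsingular systems, Broyden's method is $2n$-step quadratically convergent [7] and satisfies bounds of the form $(C/k)^{k/2}$ [8, 12]. Theorem 5.1 shows that neither property extends to simple kinks. Its sequences satisfy the hypotheses of Theorem 3.2(b), and the series (3.5) diverges for $q\le2$. Thus the rate in Theorem 3.2 is best possible apart from the value of $q$, and (3.8) is sharp up to a logarithm. The example is a fold. We do not know whether the same behavior occurs at a piecewise linear crossing.

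**Example 3** (Two degenerate indices). We now show that Theorems 3.1 and 3.2 have no analogue for two nonsmooth equations, even if the kinks are arbitrarily small. The proof finds an attracting cycle of the normalized iteration. Such cycles have also been used to study BFGS on nonsmooth functions [5].

**Theorem 5.2.** *There are a symmetric $2\times2$ matrix $W$, a number $\varepsilon_0\in(0,1/2)$, and a nonempty bounded open set $U\subset\{z\in\mathbb R^2\mid\|z\|=1\}\times\mathbb R^{2\times2}$ with the following property. Let $0<\varepsilon<\varepsilon_0$, and let $F:\mathbb R^2\to\mathbb R^2$ be continuously differentiable with*
$$F(0)=0,\qquad \|\nabla F(0)-I-\varepsilon W\|<\varepsilon_0\varepsilon.$$
*Then $0$ is a strongly regular solution of NCP with two degenerate indices. If $z_0\ne0$ is sufficiently small and $(z_0/\|z_0\|,\,(B_0-I)/\varepsilon)\in U$, then the classical method for the Minty map is well defined and, for all $k$,*
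$$\|B_k^{-1}\|<2,\qquad \varepsilon\|z_k\|\le\|z_{k+1}\|\le2\varepsilon\|z_k\|.$$
*In particular, a step bound with $K\ge2$ is never active.*

**Proof.** For $\gamma<1$ close to $1$, put
$$\kappa=2\gamma+\frac1\gamma,\qquad W=\frac12\begin{pmatrix}1-\kappa&1+\kappa\\1+\kappa&1-\kappa\end{pmatrix}.$$
For small $\varepsilon_0$ the matrix $\nabla F(0)$ is positive definite, which gives strong regularity. We use the orthogonal coordinates $x=(\xi,\zeta)$ defined by $z=(\zeta-\xi,\,-\zeta-\xi)/\sqrt2$. In them the map $z\mapsto Wz^+$ becomes
$$\varphi(x)=-\tfrac12(\zeta-\xi)^+(1,\kappa)-\tfrac12(-\zeta-\xi)^+(1,-\kappa). \tag{5.3}$$
The Minty map becomes $x+\varepsilon\psi(x)$, where $\|\psi(x)-\varphi(x)\|\le\varepsilon_0\|x\|$ on a ball about $0$.

Write $B=I+\varepsilon E$. One step takes $(x,E)$ to
$$x_+=\varepsilon r,\qquad E_+=E+\frac{(r+\psi(\varepsilon r))(\varepsilon r-x)^T}{\|\varepsilon r-x\|^2},\qquad r=B^{-1}(Ex-\psi(x)). \tag{5.4}$$
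As $\varepsilon_0\to0$, its effect on $(x/\|x\|,E)$ converges to the map
$$T(x,E)=\Big(\frac r{\|r\|},\ E-\frac{rx^T}{\|x\|^2}\Big),\qquad r=Ex-\varphi(x),$$
uniformly on compact sets where $r\ne0$. The map $T$ depends on $x$ only through its direction. It commutes with the reflection $\mathcal Q(x,E)=(Qx,QEQ)$. We shall find an attracting fixed point of $\Psi=\mathcal QT^2$.

Consider the four-dimensional manifold $\Sigma$ of states with direction $(\rho,1)$ and matrix $E=v(-\sigma,1)^T$, where the parameters are near
$$\sigma=-\gamma,\qquad \rho=0,\qquad v=\big(\tfrac12,\,-\tfrac1{2\gamma}\big). \tag{5.5}$$
The first application of $T$ produces the direction
$$r=(1-\sigma\rho)\,v+\tfrac12(1-\rho)(1,\kappa).$$
Put $\tilde\sigma=r_2/r_1$. At (5.5) we have $r=(1,\gamma)$. This lies in the open sector $|\zeta|<\xi$, where $\varphi=0$. The second application, started from $(1,\tilde\sigma)$, therefore produces the direction $\tilde r$ and the matrix $\tilde v(-\tilde\sigma,1)^T$, where
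$$\tilde r=(\tilde\sigma-\sigma)\,v-\frac{\rho+\tilde\sigma}{1+\rho^2}\,r,\qquad (1+\tilde\sigma^2)\,\tilde v=(1+\sigma\tilde\sigma)\,v-\frac{1-\rho\tilde\sigma}{1+\rho^2}\,r.$$
At (5.5), $\tilde r=(0,-1-\gamma^2)$ and $\tilde v=(-\frac12,-\frac1{2\gamma})$. Thus $\Psi$ acts on $\Sigma$ by the rational map
$$(\sigma,\rho,v)\mapsto(-\tilde\sigma,\ -\tilde r_1/\tilde r_2,\ -Q\tilde v),$$
and (5.5) is a fixed point. In both steps, $\|r\|/\|x\|=\sqrt{1+\gamma^2}$ at this point.

The Jacobian of the rational map at (5.5) is continuous in $\gamma$ up to and including $\gamma=1$. At $\gamma=1$, differentiation gives
$$dr=(dv_1,\ dv_2-2\,d\rho),\qquad d\tilde\sigma=dv_2-dv_1-2\,d\rho,$$
$$d\tilde r_1=\tfrac12(3\,dv_1-dv_2-d\sigma),\qquad 2\,d\tilde v=(d\tilde\sigma+d\rho)(1,1)+(d\sigma-d\tilde\sigma)\,v-dr.$$
In the variables $(\sigma,\rho,v_1,v_2)$ the Jacobian is therefore
$$\frac14\begin{pmatrix}0&8&4&-4\\-1&0&3&-1\\-1&0&3&-1\\-1&0&-3&1\end{pmatrix}.$$
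Its characteristic polynomial is $\mu^2(\mu^2-\mu+\frac12)$, so its spectral radius is $1/\sqrt2$. Fix $\gamma\in(0,1)$ so close to $1$ that the spectral radius is still less than $1$.

Near the fixed point, $\Psi$ is smooth on the full five-dimensional state space. It takes values in $\Sigma$, because the matrix produced by the second step annihilates $(1,\tilde\sigma)$. Its fifth eigenvalue is therefore $0$. Hence $T^4=\Psi^2$ maps the closure of some small open neighborhood $U$ of the fixed point into $U$, with $1<\|r\|/\|x\|<2$ in each of the four steps.

By compactness, the same is true of four steps of (5.4) when $\varepsilon_0$ is small. Since $2\varepsilon<1$, the iterates stay in the ball on which $\psi$ is close to $\varphi$, and induction gives the bounds on $\|z_{k+1}\|$. The matrices $E_k$ are bounded uniformly in $\varepsilon$, so $\|B_k^{-1}\|<2$ for small $\varepsilon_0$. □

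**Remark.** The same orbits occur for the minimum map with $n=3$. Put $\xi=(x_1+x_2)/\sqrt2$ and $\zeta=\kappa(x_1-x_2)/\sqrt2$, choose $\tau$ with $1+2\tau^2=\kappa^2$, and let
$$F(x)=\Big(x_1-\varepsilon\frac{\zeta-\xi}{\sqrt2},\ \ x_2+\varepsilon\frac{\zeta+\xi}{\sqrt2},\ \ x_3-1-\tau(x_1-x_2)\Big).$$
For small $\varepsilon$, the solution $(0,0,1)$ is strongly regular and has two degenerate indices. If the starting point lies in the plane $F_3=0$ and the third row of $B_0$ is exact, the iterates remain in that plane. On it, $(\xi,\zeta)$ are orthonormal coordinates. The same linear change of variables turns $(H_1,H_2)$ into the identity plus $\varepsilon\varphi$, with $\varphi$ as in (5.3). Thus the restriction to one degenerate index in Theorem 4.1 is necessary for both formulations used in [10].
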